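# ON THE GLOBAL COMPLEXITY OF THE PACKAGING PROBLEM WITH AN ELASTIC OBSTACLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kočvara and Outrata proposed a local method for the packaging problem in which a membrane with one moving Lipschitz side rests on an elastic obstacle. We study the worst-case cost of minimizing their penalized functional globally, for the continuous problem in the geometry of their example. The load, which may change sign, and the obstacle are given on an $N\times N$ grid. The penalty parameter and the stiffness of the obstacle are at most $N$. Under the Exponential Time Hypothesis, no algorithm running in time $\exp(o(\log^3N))$ can tell whether the optimal value is at most 1 or at least 2. This bound is sharp: a deterministic algorithm finds a design within $1/N$ of the global optimal value in time $\exp(O(\log^3N))$.

**AMS subject classification.** 49Q10, 68Q17, 90C26, 90C33

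**Key Words.** Optimum shape design, implicit complementarity problems, global optimization, Exponential Time Hypothesis.

## Introduction

The packaging problem asks for a membrane of least area that touches an obstacle throughout a prescribed region ([2, 9]). Kočvara and Outrata [12] made the obstacle elastic, so that the state solves an implicit complementarity problem (ICP). They minimized a penalized objective by a bundle method coupled with a nonsmooth Newton method. This procedure is local, and their concluding remarks doubt that a fast and reliable method is easy to obtain. We determine how fast a globally reliable method for their model problem can be.

For data on an $N\times N$ grid, penalty and stiffness at most $N$, and accuracy $1/N$, the answer is $\exp(\Theta(\log^3N))$. The upper bound (Theorem 4.1) is unconditional. The lower bound (Theorem 3.1) assumes the Exponential Time Hypothesis (ETH) and allows loads that change sign. Each of the three logarithms has a meaning. A horizontal section of the membrane meets about $\log N$ scales of distance from the moving side. Each scale carries about $\log N$ significant modes, and each mode about $\log N$ significant bits. The algorithm stores this much information per section, and the hard instances use all of it.

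Hardness results are known for general problems of this kind. Linear bilevel programming is strongly NP-hard ([8]), and even stationarity of piecewise affine functions is hard to test ([15]). Those constructions choose the matrices freely and do not apply to a fixed differential operator on a domain with one moving side. Global shape design has been approached through linear programming over measures ([5]). For the packaging problem we know of no earlier superpolynomial lower bound, and of no guarantee better than exponential search over discretized boundaries.

Several of our ingredients come from elsewhere. Grouping the vertices of a colouring instance is the standard route to ETH bounds for cliques ([3, 4]). Lemma 2.1 combines a Littlewood–Paley identity with the Mellin diagonalization of the Laplace transform (cf. [14]). Obtaining a nonlinear contact law by averaging over a rough surface goes back to [7]. Lemma 4.2 is a nonlinear version of the iterated Caccioppoli argument in [1]. Tight quasi-polynomial bounds caused by logarithmic separators also occur for hyperbolic intersection graphs ([11]).

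Section 1 fixes the problem and the input format. Section 2 encodes graph colouring in a model problem on a half-plane. Section 3 realizes that problem by a membrane and proves the lower bound. Section 4 gives the matching algorithm.

## 1 Problem formulation and preliminaries

Points of the plane are written $\xi=(s,t)$, and $v^+=\max\{v,0\}$. The letters $C,c$ denote positive absolute constants. We take the geometry of the example in [12], with the slope bound closed:
$$\widehat\Omega=(0,1)^2,\qquad \Omega_0=[\tfrac14,\tfrac12]\times[\tfrac14,\tfrac34],$$
$$U_{ad}=\{x\in C^{0,1}([0,1])\mid \tfrac35\le x\le1,\ |x'|\le3\},\qquad \Omega(x)=\{(s,t)\in\widehat\Omega\mid s<x(t)\}.$$
Let $b$ be the load, $\psi$ the undeformed obstacle and $\kappa=1/k>0$ its stiffness. By [12, (3.5)], the ICP for the deflection $y=y_x\in H_0^1(\Omega(x))$ takes the form
$$-\Delta y+\kappa\min\{0,y-\psi\}=b\quad\text{in }\Omega(x). \tag{1.1}$$
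The gap between the membrane and the deformed obstacle is $(y-\psi)^+$. A design is therefore *feasible* if $y_x\le\psi$ on $\Omega_0$, and the penalized objective [12, (3.7)] is
$$E_r(x)=\operatorname{meas}\Omega(x)+r\int_{\Omega_0}(y_x-\psi)^+\,d\xi .$$

**Definition 1.1** *Let $N\ge2$. Data of size $N$ consist of a number $\kappa\in N^{-1}\mathbb Z\cap(0,N]$ and two continuous functions $b,\psi$, piecewise bilinear on the uniform grid of step $1/N$, with nodal values in $N^{-1}\mathbb Z\cap[-1,1]$. As in [12], we require $\psi\le0$ on $\partial\widehat\Omega$ and for $s\ge3/5$.*

Algorithms are deterministic, and time is counted in bit operations. The only consequence of ETH that we use is that 3-colourability of graphs with $n$ vertices cannot be decided in time $2^{o(n)}$ ([10]).

We need three standard estimates for $v\in H^1(\Omega)\cap C(\overline\Omega)$, where $\Omega=\Omega(x)$. Their constants do not depend on $x\in U_{ad}$.

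**(P1)** If $0\le q\in L^\infty$ and $-\Delta v+qv\le f$, then $v\le\max_{\partial\Omega}v^++C\|f^+\|_{L^2}$.

**(P2)** There is $\alpha\in(0,1)$ with the following property. If $\xi_0\in\partial\Omega$, $0<\lambda\le1$ and $v=0$ on $\partial\Omega\cap B(\xi_0,\lambda)$, then
$$|v(\xi)|\le C(|\xi-\xi_0|/\lambda)^\alpha(\|v\|_\infty+\|\Delta v\|_\infty).$$

**(P3)** If $v\ge0$, $-\Delta v+\frac12v=0$, $0<\lambda\le\frac12$ and $\operatorname{dist}(\xi,\partial\Omega)\ge\lambda$, then $v\ge\lambda^Cv(\xi)$ on $\Omega_0$.

These are the maximum principle, the boundary estimate under an exterior cone condition, and Harnack's inequality along a chain of $O(\log(1/\lambda))$ discs ([6, Thms. 8.16, 8.27, 8.20]). All our nonlinearities are nondecreasing and Lipschitz in the state, so (P1) applies to differences of solutions.

## 2 A model problem in the half-plane

Consider a graph with $n=L^3$ vertices, $L\ge2$. Divide the vertices into $d=L^2$ groups of size $L$. Number the assignments of three colours to each group by $1,\dots,m$, where $m=3^L$.

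For a pair of groups $e=\{i,j\}$, let $\mathcal C_e$ be the set of pairs $z_e=(z_{e,i},z_{e,j})$ that colour the union of the two groups properly. We assume that no $\mathcal C_e$ is empty. A *labelling* $z$ is a choice of $z_e\in\mathcal C_e$ for all $e$. The graph is 3-colourable if and only if there is a labelling in which, for each $j$, the number $z_{e,j}$ does not depend on $e$.

A quantity is called *moderate* if its absolute value is at most $2^{CL}$. In this section and the next we choose a fixed number of parameters, one after another, as powers of 2. The words "large" and "small" mean that the parameter, respectively its reciprocal, must exceed a fixed polynomial in the moderate quantities introduced before it. Thus all parameters and their reciprocals can be taken moderate.

### 2.1 A quadratic form with many soft frequencies

We use coordinates $(\rho,\theta)\in(0,\infty)\times\mathbb R$ and the unitary Fourier transform in $\theta$. Put
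$$\mathcal E(G)=\int_{\mathbb R}\big(1-\cos(L\log|\omega|)\big)|\widehat G(\omega)|^2d\omega,\qquad \omega_j=\exp(2\pi j/L),\quad j=1,\dots,d.$$
The symbol of $\mathcal E$ vanishes at each $\omega_j$. These frequencies are moderate, exceed 1, and are at least $1/L$ apart. For $G\in C_c^8(\mathbb R)$, let $U_G$ be the bounded harmonic function in the half-plane with boundary values $G^{(4)}$.

**Lemma 2.1** *Write $\Gamma(8+\mathrm iL)=\gamma\exp(\mathrm i\phi)$ with $\gamma>0$, and set*
$$V(\rho)=\frac{2^8}{\gamma}\rho^7\big(2-\cos(L\log(2\rho)-\phi)\big)>0,\qquad A_0=\frac{2\cdot7!}{\gamma}-1 .$$
*Then $1/\gamma$ is moderate, and*
$$\iint V\,U_G^2\,d\rho\,d\theta=\mathcal E(G)+A_0\int G^2d\theta .$$

**Proof.** We have $7!\ge\gamma\ge|\Gamma(1+\mathrm iL)|=(\pi L/\sinh\pi L)^{1/2}$. The transform of $U_G(\rho,\cdot)$ is $\omega^4\exp(-\rho|\omega|)\widehat G(\omega)$. Euler's integral gives
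$$\omega^8\int_0^\infty V(\rho)\exp(-2\rho|\omega|)\,d\rho=\frac{2\cdot7!}{\gamma}-\cos(L\log|\omega|).$$
The identity follows from Plancherel's theorem. □

If $\mathcal E(G)$ is small, the amplitudes of $G$ at the frequencies $\omega_j$ vary slowly. For an interval $I$ of length $\ell$ define
$$a_j(I)=\frac2\ell\int_IG(\theta)\cos\omega_j\theta\,d\theta .$$

**Lemma 2.2** *Let $G\in L^2(\mathbb R)$ be real with $|G|\le H$. Then, for every $\sigma\in\mathbb R$,*
$$|a_j(I+\sigma)-a_j(I)|\le C\omega_j|\sigma|^{1/2}\mathcal E(G)^{1/2}+CLH/\ell .$$

**Proof.** Fix a Schwartz function $q$ with integral 1 whose Fourier transform is supported in $[-1,1]$. Let $Z$ be the convolution of $G(\theta)\exp(-\mathrm i\omega_j\theta)$ with $q(\theta/L)/L$.

For $|\omega|\le1/L$ we have $1-\cos(L\log(\omega_j+\omega))\ge c\,\omega^2/\omega_j^2$. Hence $\|Z'\|_{L^2}\le C\omega_j\mathcal E(G)^{1/2}$. The means of $Z$ over $I$ and $I+\sigma$ differ by at most $|\sigma|^{1/2}\|Z'\|_{L^2}$. Finally, the convolution changes the mean over an interval of length $\ell$ by at most $2HL\ell^{-1}\int|\theta q(\theta)|\,d\theta$. Taking real parts proves the claim. □

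### 2.2 Encoding the graph

Set $H=dm$, and let $\ell,\Lambda,T,M$ be large, with $T\ge2d^2\ell$. Assign to the pairs $e$ consecutive intervals $I_e$ of length $\ell$, starting at the origin.

Divide $[-T,T]$ into *cells* $J$ of length $1/M$. The *core* of $J$ consists of its points at distance at least $M^{-2}$ from both ends. Let $\varphi_J$ be a piecewise polynomial $C^8$ function with values in $[0,1]$ and moderate derivatives, supported in the core and equal to 1 at the points of $J$ at distance at least $2M^{-2}$ from both ends.

A *configuration* is a pair $(G,z)$, where $z$ is a labelling and
$$G=\sum_J\mu_J\varphi_J,\qquad \mu_J\in\mathcal M:=M^{-1}\mathbb Z\cap[-H,H].$$
Define
$$F(G,z)=\Lambda\mathcal E(G)+\sum_e\frac1\ell\int_{I_e}\Big[\frac4dG^2+\sum_{j\in e}\big(z_{e,j}^2-4z_{e,j}G\cos\omega_j\theta\big)\Big]d\theta. \tag{2.1}$$

**Lemma 2.3** *Choose $\ell,\Lambda,T,M$ large, in this order. The minimum of $F$ over all configurations is at most $1/10$ if the graph is 3-colourable, and at least $2/5$ otherwise.*

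**Proof.** The separation of the frequencies gives
$$\frac1\ell\int_{I_e}\cos\omega_i\theta\,\cos\omega_j\theta\,d\theta=\tfrac12\delta_{ij}+O(L/\ell). \tag{2.2}$$

Suppose that $F(G,z)\le1$. The sum in (2.1) is at least $-4d^2mH$, so $\mathcal E(G)\le(1+4d^2mH)/\Lambda$. Let $a_j$ be the value of $a_j(I_e)$ on the first interval, so that $|a_j|\le2H$. By Lemma 2.2, all differences $a_j(I_e)-a_j$ are as small as we need once $\ell$ and then $\Lambda$ are large.

Put $\Pi=\sum_ja_j\cos\omega_j\theta$. By (2.2) and the inequality $G^2\ge2G\Pi-\Pi^2$, the mean of $G^2$ over each $I_e$ is at least $\frac12\sum_ja_j^2$, up to a correspondingly small error. Since
$$\binom d2\frac4d\cdot\frac12\sum_ja_j^2=\sum_e\sum_{j\in e}a_j^2,$$
we obtain
$$F(G,z)\ge\sum_e\sum_{j\in e}(z_{e,j}-a_j)^2-\frac1{10}.$$
If the graph is not 3-colourable, some $j$ receives two different integers $z_{e,j}$. The double sum is then at least $1/2$, so $F\ge2/5$.

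Now let $(z_j)$ be a proper colouring, and put $z_{e,j}=z_j$. Fix a smooth cutoff $\chi$ with values in $[0,1]$, supported in $(-1,1)$ and equal to 1 on $[-\frac12,\frac12]$. Let
$$G_*(\theta)=\chi(\theta/T)\sum_jz_j\cos\omega_j\theta .$$
By (2.2), the sum in (2.1) evaluated at $G_*$ is at most $1/40$ for large $\ell$. The symbol of $\mathcal E$ is bounded by $CL^2(\omega\pm\omega_j)^2$, for either sign and every $j$. As $\mathcal E^{1/2}$ is a seminorm, $\mathcal E(G_*)\le CH^2L^2/T$. Thus $F(G_*,z)\le1/20$ for large $T$.

Choose $\mu_J\in\mathcal M$ nearest to the value of $G_*$ at the midpoint of $J$. Then $\|G-G_*\|_{L^2}^2\le CTH^2\omega_d^2/M$. On functions bounded by $H$ and supported in $[-T,T]$, the functional $F(\cdot,z)$ is $L^2$-Lipschitz with a moderate constant independent of $M$. Hence $F(G,z)\le1/10$ for large $M$. □

We next replace the quadratic form by the reaction of a corrugated obstacle. Numbers $c_J$ are called *local costs* if $c_J$ depends on the configuration only through $\mu_J$ and, when $J\subset I_e$, through $z_e$.

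**Proposition 2.1** *There are a rectangle $D=[1/R,R]\times[-R^3,R^3]$, a function $\Psi_0$ on $D$, local costs $c_J$ and a number $\beta>0$ such that*
$$\mathcal F(G,z)=\sum_Jc_J+\iint_D\rho\,(U_G-\Psi_0)^+\,d\rho\,d\theta$$
*has minimum at most $-\beta/10$ if the graph is 3-colourable, and at least $\beta/10$ otherwise. The quantities $R$, $1/\beta$, $c_J$, $\Psi_0$ and the Lipschitz constant of $\Psi_0$ are moderate.*

**Proof.** There is a moderate $B$ such that, for every configuration, $U=U_G$ satisfies
$$|\nabla U|\le B,\qquad |U|\le B(1+\rho+|\theta|)^{-5},\qquad\int_{\mathbb R}U(\rho,\theta)\,d\theta=0. \tag{2.3}$$
The uniform bounds and the last identity follow from the Fourier representation. The decay follows by moving the four derivatives from $G$ to the Poisson kernel.

By (2.3), the integral of $VU^2$ outside $D$ is at most $CB^2/(\gamma R)$. Also $|\iint_DVU|\le CB/(\gamma R^4)$, because $U$ has zero integral in $\theta$. For large $R$, Lemma 2.1 therefore gives
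$$\Big|\Lambda\iint_DV(U+B)^2-\Lambda\mathcal E(G)-\Lambda A_0\int G^2-A_1\Big|\le\frac1{100},\qquad A_1:=\Lambda B^2\iint_DV. \tag{2.4}$$

Take $\beta$ so small that $A(\rho):=\rho/(2\beta\Lambda V(\rho))\ge2B$ on $[1/R,R]$. For small $\delta$ put
$$\Psi_0(\rho,\theta)=-B+A(\rho)\operatorname{dist}(\theta/\delta,2\mathbb Z).$$
For a constant $u\in[-B,B]$, the mean of $\rho(u-\Psi_0)^+$ over one period in $\theta$ equals
$$\frac{\rho(u+B)^2}{2A(\rho)}=\beta\Lambda V(\rho)(u+B)^2 .$$
The function $U$ varies by at most $2\delta B$ over a period. Hence, for small $\delta$,
$$\Big|\iint_D\rho(U-\Psi_0)^+-\beta\Lambda\iint_DV(U+B)^2\Big|\le\frac\beta{100}. \tag{2.5}$$

The expression
$$\beta\Big(F-\Lambda\mathcal E(G)-\Lambda A_0\int G^2-A_1-\frac14\Big)$$
is a sum of local costs: split its integrals over the cells and assign the constant to the first cell. With these $c_J$, (2.4) and (2.5) give $|\mathcal F-\beta(F-\frac14)|\le\beta/50$. Lemma 2.3 completes the proof. □

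## 3 The lower bound

Throughout this section $\kappa=1/2$, which corresponds to the value $k=2$ used in [12]. Let $p=(\frac38,\frac12)$ be the centre of $\Omega_0$.

### 3.1 Transfer to the square

For small $\tau$ we place the model problem near the middle of the right side by
$$s=1-\tau\rho,\qquad t=\tfrac12+\tau\theta .$$
We may assume that the image $D_\tau$ of $D$ and the images of all cells lie within $1/10$ of $(1,\frac12)$. We regard $\Psi_0$ as a function on $D_\tau$ and put $\Psi_0=+\infty$ elsewhere.

A configuration defines the boundary data
$$g(t)=G^{(4)}(\theta)+\kappa\tau^2\sum_Jc_J\frac{\varphi_J(\theta)}{\int\varphi_J\,d\theta}. \tag{3.1}$$
Let $\bar u$ be the unique solution of the monotone problem
$$-\Delta\bar u+\kappa\min\{\bar u,\Psi_0\}=0\quad\text{in }\widehat\Omega, \tag{3.2}$$
with $\bar u=g$ on the right side and $\bar u=0$ on the other three sides.

**Lemma 3.1** *For small $\tau$ there are moderate numbers $B_1,S,1/\zeta\ge1$ with the following properties. For every configuration, $g$, $\bar u$ and $\Psi_0|_{D_\tau}$ are bounded in absolute value by $B_1$, and $\bar u$ is $S$-Lipschitz. The minimum of $\bar u(p)$ over all configurations is at most $-\zeta$ if the graph is 3-colourable, and at least $\zeta$ otherwise.*

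**Proof.** In this proof the constants in $O(\cdot)$ are moderate and independent of $\tau$. With $\mathcal L=-\Delta+\kappa$, equation (3.2) reads
$$\mathcal L\bar u=\kappa(\bar u-\Psi_0)^+\ge0 .$$
Thus $\bar u\ge-\|g\|_\infty$. By (3.2), $-\Delta\bar u\le O(1)$, and (P1) gives a bound $B_1$ independent of $\tau$.

By (2.3), $\bar u-U_G=O(\tau^2)$ on $\partial\widehat\Omega$. Moreover,
$$\mathcal L(\bar u-U_G)=\kappa(\bar u-\Psi_0)^+-\kappa U_G$$
has norm $O(\tau)$ in $L^2(\widehat\Omega)$, since the area element is $\tau^2d\rho\,d\theta$. So (P1) yields $\bar u=U_G+O(\tau)$ uniformly.

Let $\mathcal G$ be the Dirichlet Green function of $\mathcal L$ in $\widehat\Omega$ with pole $p$, and put $P(t)=-\partial_s\mathcal G(1,t)$. The function $\mathcal G$ is smooth up to the boundary near $(1,\frac12)$. By Hopf's lemma, $P_0=P(\frac12)$ is a positive absolute constant. On $D_\tau$ we have $\mathcal G=P_0\tau\rho+O(\tau^2)$. Green's formula gives
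$$\bar u(p)=\int_0^1Pg\,dt+\kappa\int_{D_\tau}\mathcal G\,(\bar u-\Psi_0)^+d\xi .$$
After four integrations by parts, the term $G^{(4)}$ in (3.1) contributes $O(\tau^5)$. The remaining terms give
$$\bar u(p)=\kappa P_0\tau^3\big(\mathcal F(G,z)+O(\tau)\big).$$
We fix a small $\tau$ and obtain $\zeta$ from Proposition 2.1.

Finally, $\bar u-sg(t)$ vanishes on $\partial\widehat\Omega$ and has a moderate Laplacian. Odd reflection in the sides and the interior gradient estimate give $S$. □

### 3.2 Realization by the moving side

We now construct a load that forces the moving side to select a configuration. Let $\lambda$ be small and then $K\ge B_1+1$ large.

For each $e$ fix a surjection $\{1,\dots,m^2\}\to\mathcal C_e$. Number the pairs $(\nu,\mu)\in\{1,\dots,m^2\}\times\mathcal M$ lexicographically by $i=1,\dots,n_0$. The $i$-th *lane* is the segment
$$Y_i=\{1-12i\lambda\}\times[0,1].$$
Let $g_i$ be the function (3.1) for the configuration in which every $\mu_J$ equals $\mu$ and every $z_e$ is the image of $\nu$. The convex hull of the lanes with a common $\nu$ is called a *band*.

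We identify cells and cores with their images on the $t$-axis. Over the middle third of each gap between consecutive cores we place closed rectangles called *switches*:

- If the two cells lie in the same $I_e$, there is one switch spanning each band.
- Otherwise there is a single switch spanning all lanes.

Put $\eta=12(n_0+1)\lambda$. We require $\eta$ to be less than a third of the length of a gap.

Let $\mathcal Y$ consist of the lanes, the switches, and the left, top and bottom sides of $\widehat\Omega$. Fix a piecewise polynomial $C^3$ function $\vartheta$ with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. For $Y=Y'\times Y''\in\mathcal Y$ set
$$\chi_Y(s,t)=\vartheta\big(\operatorname{dist}(s,Y')/\lambda\big)\,\vartheta\big(\operatorname{dist}(t,Y'')/\lambda\big).$$
Writing $\xi^*$ for the point of $D_\tau$ nearest to $\xi$, define
$$W=K\prod_{Y\in\mathcal Y}(1-\chi_Y)+\sum_i\chi_{Y_i}\,g_i(t),$$
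$$\Psi(\xi)=\min\big\{W(\xi),\ S|\xi-p|,\ \Psi_0(\xi^*)+|\xi-\xi^*|/\lambda\big\}.$$
Then $W\ge-B_1$ and $-B_1\le\Psi\le\Psi_0$, and $W$ vanishes on the three fixed sides. Our data are
$$b=\Delta W-\kappa\Psi,\qquad\psi=\Psi-W\le0. \tag{3.3}$$
For $u=y_x+W$ we have $y_x-\psi=u-\Psi$, and (1.1) becomes
$$-\Delta u+\kappa\min\{u,\Psi\}=0\ \text{ in }\Omega(x),\qquad u=W\ \text{ on }\partial\Omega(x). \tag{3.4}$$

**Proposition 3.1** *For small $\lambda$ and large $K$, the data (3.3) have the following properties.*

*(i) If the graph is 3-colourable, some $x\in U_{ad}$ satisfies $y_x-\psi\le-\zeta/2$ on $\Omega_0$.*

*(ii) Otherwise, every $x\in U_{ad}$ satisfies $y_x-\psi\ge\zeta/4$ on the disc $B(p,\zeta/(8S))\subset\Omega_0$.*

**Proof.** Subtracting (3.2) from (3.4), we find a function $q$ with $0\le q\le\kappa$ such that
$$(-\Delta+q)(u-\bar u)=f:=\kappa\big(\min\{\bar u,\Psi_0\}-\min\{\bar u,\Psi\}\big),\qquad 0\le f\le B_1. \tag{3.5}$$
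This holds for every design and every configuration.

(i) Take a configuration with $\bar u(p)\le-\zeta$. Over the core of each cell $J$, let the moving side follow a lane $(\nu,\mu_J)$. Use one value of $\nu$ representing $z_e$ for all $J\subset I_e$. The required changes of lane can be made inside the switches with slope at most 1. This gives $x\in U_{ad}$ with $x\ge1-\eta$ and $W(x(t),t)=g(t)$. Hence $|u-\bar u|\le S\eta$ on $\partial\Omega(x)$.

We have $\bar u\le S|\xi-p|-\zeta$ everywhere. Therefore $f$ vanishes outside
$$\{W\ne K\}\cup\{0<\operatorname{dist}(\cdot,D_\tau)<2B_1\lambda\}.$$
This set has measure at most $C(\eta+B_1\lambda)$. By (P1),
$$\|u-\bar u\|_\infty\le S\eta+CB_1(\eta+B_1\lambda)^{1/2}\le\zeta/2 \tag{3.6}$$
for small $\lambda$, independently of $K$. On $\Omega_0$, the first and third entries in the definition of $\Psi$ are at least $B_1+1$. So $\bar u\le\Psi-\zeta$ there, and (i) follows.

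(ii) Distances to members of $\mathcal Y$ are measured in the maximum norm. We distinguish two cases.

*Case 1: every point of the moving side is at distance less than $3\lambda$ from some $Y\in\mathcal Y$.* For $3\lambda\le t\le1-3\lambda$ this $Y$ is a lane or a switch. Together with $|x'|\le3$, this gives $x\ge1-\eta$ on $[0,1]$.

Distinct lanes are at least $12\lambda$ apart, and so are distinct bands. By continuity, the side stays near a single lane over each core. It also stays near a single band from the first to the last core of each $I_e$. These lanes determine a configuration, with data $g$ and solution $\bar u$.

Over a core with lane $Y_i$ we have, along the moving side,
$$W=K(1-\chi_{Y_i})+\chi_{Y_i}g\ge g .$$
Outside the cores, $W\ge0=g$. Thus $u\ge\bar u-S\eta$ on $\partial\Omega(x)$. By (3.5) and (P1), the same inequality holds in $\Omega(x)$. Since $\bar u(p)\ge\zeta$, and $S\eta\le\zeta/2$ by the choice of $\lambda$ in (3.6), we get
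$$u-\Psi\ge\zeta/2-2S|\xi-p| .$$
This proves the claim in this case.

*Case 2: some point $\xi_0$ of the moving side is at distance at least $3\lambda$ from every $Y\in\mathcal Y$.* Then $W=K$ on $B(\xi_0,\lambda)$. Let $v$ solve $\mathcal Lv=0$ in $\Omega(x)$, with Lipschitz boundary values in $[0,1]$ that equal 1 in $B(\xi_0,\lambda/2)$ and vanish outside $B(\xi_0,\lambda)$. Since $\mathcal Lu\ge0$, comparison gives $u+B_1\ge Kv$.

Applying (P2) to $1-v$, we find $v\ge1/2$ at $\xi_0-(c\lambda,0)$ for a small absolute $c$. This point is at distance at least $c\lambda/4$ from the boundary. By (P3), $v\ge\lambda^C$ on $\Omega_0$. For $K\ge(B_1+S+1)\lambda^{-C}$ we conclude that $u\ge S+1\ge\Psi+1$ on $\Omega_0$. □

**Theorem 3.1** *From a graph with $n$ vertices one can compute, in time $2^{O(n^{1/3})}$, data of size $N=2^{O(n^{1/3})}$ with $k=2$ and $\psi\le0$ such that the following holds for $r=N$.*

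*(i) If the graph is 3-colourable, a feasible design exists, and hence $\inf_{U_{ad}}E_r\le1$.*

*(ii) Otherwise $E_r(x)\ge2$ for all $x\in U_{ad}$.*

*Consequently, under ETH, no algorithm distinguishes these two cases in time $\exp(o(\log^3N))$.*

**Proof.** Add isolated vertices so that $n=L^3$. If some $\mathcal C_e$ is empty, output $b=0$, $\psi=-1$ and $N=16$.

Otherwise consider the functions (3.3). They and their Lipschitz constants are bounded by a moderate number $N_0$. They are given by explicit formulas and can be evaluated with error $2^{-CL}$ in time $2^{O(L)}$, for any fixed $C$.

Equation (1.1) is positively homogeneous in $(y,b,\psi)$, so we may divide the data by $N_0$. We then interpolate them on the grid of step $1/N$ and round the nodal values, keeping $\psi\le0$. This changes the data by at most $C/N$. By (P1), it also changes $y_x-\psi$ by at most $C/N$, uniformly in $x$.

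For large $N$ this error is below $\zeta/(8N_0)$. Assertion (i) then follows from Proposition 3.1(i). In the other case Proposition 3.1(ii) gives, for large $N$,
$$E_N(x)\ge N\pi\Big(\frac{\zeta}{8S}\Big)^2\frac{\zeta}{8N_0}\ge2 .$$
The number $N$ is moderate, so $\log^3N=O(n)$. An algorithm running in time $\exp(o(\log^3N))$ would therefore decide 3-colourability in time $2^{o(n)}$. □

## 4 A global method of matching complexity

The letters introduced in Sections 2 and 3 are now free again. Let data of size $N$, an integer $r\ge1$ and an accuracy $\varepsilon$ with $1/\varepsilon\in\mathbb N$ be given. Put $X=Nr/\varepsilon$ and
$$f(\xi,v)=\kappa\min\{0,v-\psi(\xi)\}-b(\xi),\qquad\Phi(\xi,v)=\int_0^vf(\xi,w)\,dw .$$

### 4.1 Discretization on a fixed grid

Let $h=1/M$, where $M$ is a multiple of 20. A *discrete design* is an integer sequence $a=(a_0,\dots,a_M)$ with $3M/5\le a_j\le M$ and $|a_{j+1}-a_j|\le3$. Every $x\in U_{ad}$ *rounds* to the discrete design $a_j=\lfloor Mx(jh)\rfloor$. Conversely, every discrete design is the rounding of the piecewise linear $x\in U_{ad}$ with $x(jh)=ha_j$.

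Set
$$\Omega_a=\{(i,j)\in\mathbb Z^2\mid0<j<M,\ 0<i\le a_j-5\},\qquad \Delta_1v(p)=\sum_{q\sim p}(v_q-v_p),$$
where $q\sim p$ means that $q$ and $p$ are neighbours in $\mathbb Z^2$. The discrete state $y^a$ vanishes outside $\Omega_a$ and solves
$$\Delta_1v(p)=h^2f(hp,v_p) \tag{4.1}$$
on $\Omega_a$. Comparison with $\pm Nt(1-t)$ shows that $|y_x|\le N$ and $|y^a|\le N$. Define
$$E^h(a,v)=h^2\sum_{j=1}^{M-1}a_j+rh^2\sum_{hp\in\Omega_0}(v_p-\psi(hp))^+ .$$

**Lemma 4.1** *If $x$ rounds to $a$, then $|E_r(x)-E^h(a,y^a)|\le X^Ch^{\alpha/2}$.*

**Proof.** The states $y=y_x$ and $y^a$ minimize, respectively,
$$J(v)=\tfrac12\int|\nabla v|^2+\int\Phi(\xi,v),\qquad J_h(v)=\tfrac12\sum_{\text{edges }pq}(v_p-v_q)^2+h^2\sum_p\Phi(hp,v_p).$$
Their Dirichlet energies are at most $X^C$.

Let $Iy^a$ be the piecewise linear interpolant on the standard triangulation of the grid. It belongs to $H_0^1(\Omega(x))$, and its Dirichlet energy equals the discrete one.

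By (P2), $|y|\le\delta_0:=X^Ch^\alpha$ within $10h$ of the boundary. Put $\tilde y=\operatorname{sign}(y)(|y|-\delta_0)^+$, extended by zero. Let $R\tilde y$ be its means over the squares of side $h$ centred at the nodes. Then $R\tilde y$ vanishes outside $\Omega_a$. By Jensen's inequality, its discrete Dirichlet energy is at most the Dirichlet energy of $\tilde y$, which is at most that of $y$.

The functions $Iy^a$ and $\tilde y$ are within $X^Ch$ in $L^2$ of the step functions with values $y^a$ and $R\tilde y$, respectively. Also $\Phi$ is $X^C$-Lipschitz for $|v|\le N$. Hence
$$J(Iy^a)\le J_h(y^a)+X^Ch\le J_h(R\tilde y)+X^Ch\le J(y)+X^Ch^\alpha .$$
Strong convexity of $J$ gives $\|\nabla(Iy^a-y)\|_{L^2}^2\le X^Ch^\alpha$. Poincaré's inequality now bounds the difference of the penalty terms. The area terms differ by $O(h)$. □

We fix $M=X^{O(1)}$, with $M\ge X$, so that the error in Lemma 4.1 is at most $\varepsilon/8$. Put $L=\lceil\log_2M\rceil$ and $\delta=M^{-5}$.

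### 4.2 Lists of local states and the algorithm

For a given centre in $\mathbb Z^2$, let $Q_\sigma$ be the set of nodes at maximum-norm distance at most $\sigma$, and let the *ring* $\partial Q_\sigma$ be the set at distance exactly $\sigma$. A function $v$ on $Q_\sigma$ is a *local solution* if, at each $p\in Q_{\sigma-1}$, it satisfies (4.1) when $hp\in\widehat\Omega$ and vanishes otherwise.

Any values on the ring determine a unique local solution. For rational values it is found exactly in polynomial time by convex quadratic programming ([13]).

**Lemma 4.2** *Let $18L\le\varrho\le M$. In time $2^{O(L^2)}$ one can compute a list of functions on $Q_\varrho$ such that every local solution on $Q_{2\varrho}$ bounded by $N$ is uniformly within $\delta$, on $Q_\varrho$, of a member of the list.*

**Proof.** Let $w$ be the difference of two local solutions on $Q_\sigma$. Since $f$ is nondecreasing in $v$, we have $w\,\Delta_1w\ge0$ on $Q_{\sigma-1}$. Thus $\Delta_1(w^2)(p)\ge\sum_{q\sim p}(w_q-w_p)^2$ there. Put
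$$S(i)=\sum_{p\in\partial Q_i}w_p^2,\qquad D(i)=\sum_{p\in Q_i}\sum_{q\sim p}(w_q-w_p)^2 .$$
When $\Delta_1(w^2)$ is summed over $Q_i$, only the edges from $\partial Q_i$ to $\partial Q_{i+1}$ remain. Each node of the inner ring lies on at least one of them, and each node of the outer ring on at most one. Therefore
$$S(i+1)-S(i)\ge D(i)\ge0\qquad(0\le i<\sigma). \tag{4.2}$$

Let $n_1=7L+2$ and $\ell=\lfloor\varrho/(2n_1)\rfloor\ge1$, and suppose that $\varrho\le\sigma\le2\varrho$. As $D$ is nondecreasing, (4.2) gives $D(\sigma-\ell)\le S(\sigma)/\ell$. So there is $\sigma'\in(\sigma-2\ell,\sigma-\ell]$ for which the squared increments of $w$ along $\partial Q_{\sigma'}$ sum to at most $S(\sigma)/(2\ell^2)$.

Divide this ring in a fixed way into $O(L)$ arcs of at most $\lceil\ell/4\rceil$ nodes. Let $\bar w$ be the step function given by the means of $w$ over the arcs. On a path with $l$ nodes, the sum of squared deviations from the mean is at most $(l-1)^2/2$ times the sum of squared increments. In the Euclidean norm on $\partial Q_{\sigma'}$ we thus have
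$$\|w-\bar w\|\le\tfrac18S(\sigma)^{1/2},\qquad\|\bar w\|\le S(\sigma)^{1/2}. \tag{4.3}$$

Suppose now that a known local solution $v'$ on $Q_\sigma$ is within Euclidean distance $\beta$ of the unknown one $v$ on $\partial Q_\sigma$. The step functions on a ring form a space of dimension $O(L)$. Its ball of radius $\beta$ has a $\beta/4$-net of $2^{O(L)}$ rational lattice points, which can be enumerated in time $2^{O(L)}$.

For each of the $\ell\le M$ radii $\sigma'$ and each net point $w'$, compute the local solution on $Q_{\sigma'}$ with ring values $v'+w'$. By (4.3) applied to $w=v-v'$, one of these $2^{O(L)}$ candidates is within $\beta/2$ of $v$ on its ring.

Start with zero ring values on $Q_{2\varrho}$ and $\beta=4M^2$. Apply this branching step $n_1$ times to all candidates. The radii stay at least $\varrho$, and $2^{O(L^2)}$ candidates result. One of them has ring error at most $4M^22^{-n_1}\le\delta$. By (4.2), its error is at most $\delta$ at every node.

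Each step multiplies bit lengths by at most $M^{O(1)}$, because its output solves one of the linear pieces of (4.1). The total time is therefore $2^{O(L^2)}$. □

**Theorem 4.1** *For data of size $N$ and $r,\varepsilon$ as above, one can compute in time $\exp(O(\log^3(Nr/\varepsilon)))$ a piecewise linear $x\in U_{ad}$ and a number $E$ such that*
$$E_r(x)\le\inf_{U_{ad}}E_r+\varepsilon,\qquad\Big|E-\inf_{U_{ad}}E_r\Big|\le\varepsilon .$$

**Proof.** Fix a row $0<j<M$ and a value of $a_j$. For a node $(i,j)$ with $0<i\le a_j-5$, put
$$\varrho=\lfloor(a_j-5-i)/8\rfloor .$$
For every discrete design with this value of $a_j$, the slope bound shows that all nodes $p$ of the square $Q_{2\varrho}$ centred at $(i,j)$ with $hp\in\widehat\Omega$ lie in $\Omega_a$. So $y^a$ is a local solution on that square.

Start at $i=1$, and replace $i$ by $i+\varrho$ as long as $\varrho\ge18L$. The quantity $a_j-5-i$ decreases geometrically. Hence $O(L)$ squares $Q_\varrho$ cover all but $O(L)$ nodes of the row. Use Lemma 4.2 on each square, assigning every covered node to one square that contains it. At each remaining node try all multiples of $\delta$ in $[-N,N]$.

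Taking all combinations gives a list $\mathcal N(j,a_j)$ of $2^{O(L^3)}$ row vectors. For every design with the given $a_j$, one of them approximates row $j$ of $y^a$ within $\delta$. For $j=0$ and $j=M$, let the list contain only the zero row.

Call $(a,v)$ *consistent* if $a$ is a discrete design, $v$ vanishes outside $\Omega_a$, row $j$ of $v$ belongs to $\mathcal N(j,a_j)$ for each $j$, and
$$|\Delta_1v(p)-h^2f(hp,v_p)|\le9\delta\quad\text{on }\Omega_a .$$
Since $h^2\kappa\le1$, every discrete design occurs in a consistent pair. Conversely, for any consistent pair, the discrete maximum principle with barrier $9\delta j(M-j)/2$ gives $|v-y^a|\le2M^{-3}$. With Lemma 4.1 this yields
$$|E_r(x)-E^h(a,v)|\le\varepsilon/4\quad\text{whenever $x$ rounds to $a$.} \tag{4.4}$$

Each consistency condition involves at most three consecutive rows, and $E^h$ is a sum over rows. Minimizing $E^h$ over consistent pairs is thus a shortest path problem in a layered graph, whose vertices record $a$ and $v$ on two consecutive rows. The graph has size $2^{O(L^3)}$.

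Output the minimal value $E$ and the piecewise linear design associated with a minimizer. Both assertions follow from (4.4), and $L=O(\log X)$. □

**Remark.** If a feasible design exists, $\inf E_r$ does not exceed the infimum of the feasible areas. The computed design then has area at most that infimum plus $\varepsilon$, and $\int_{\Omega_0}(y_x-\psi)^+\le2/r$.

## Conclusion

Under ETH, no refinement of the method of [12], and no other deterministic method, minimizes the penalized packaging functional globally in polynomial time for all data of Definition 1.1. For $r\le N$ and accuracy $1/N$, the best possible exponent in the running time is of order $\log^3N$. On the other hand, the gap problem of Theorem 3.1 is not NP-hard unless all of NP has quasi-polynomial algorithms.

The results concern the continuous problem, not its discretization by moving finite elements in [12]. The algorithm serves to show that the lower bound is sharp, and we make no claim about its practical speed. The hard instances use a strongly varying load. We do not know whether the lower bound persists when the load is constant, as in the numerical example of [12], and only the obstacle is part of the input.
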